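# MinHedge: Clustering Online at the Offline Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $k$-means and $k$-median in Euclidean space. On each trial the learner commits to $k$ centres, a point is revealed, and the learner pays the squared or plain distance from that point to its nearest centre. We show that these problems have the same polynomial-time approximation thresholds as their offline versions. For every fixed $\epsilon>0$, any polynomial-time offline $\alpha$-approximation yields a polynomial-time learner whose expected loss over $T$ trials is at most $(1+\epsilon)\alpha$ times that of the best centres in hindsight, plus $(k\ln T)^{O(\epsilon^{-6})}$. The additive term does not depend on the dimension, the adversary may be adaptive, and the learner never uses more than $k$ centres.

## 1 Introduction

We consider clustering as a problem of prediction. Points of $\mathbb R^d$ arrive over $T$ trials, and before each arrival the learner must choose at most $k$ *centres*. Its *loss* is the distance from the new point to the nearest centre ($k$-median), or the square of this distance ($k$-means). The cumulative loss is compared with that of the best fixed centres. This models, for instance, a quantiser whose codebook must be fixed before the next vector is seen.

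Offline $k$-means is hard to approximate, so an efficient learner can only be expected to match some multiple of the best loss. The problem of finding such a learner goes back to Dasgupta [9]. Cohen-Addad, Guedj, Kanade and Rom [8] obtained the multiple $1+\epsilon$ in time exponential in $kd$, and left the complexity of approximate regret minimisation open. We show that the best multiple attainable in polynomial time is the offline approximation threshold.

A related algorithm is MaxHedge, by Pasteris, Vitale, Chan, Wang and Herbster [18], which maximises the largest reward in a selected set of actions. It turns a vector of weights into a random set before the rewards are seen, and then updates the vector by a descent step. Its key property is that the random set misses any given subset of actions with probability exponentially small in the weight of that subset. Applying this to the level sets of the reward gives, under the most favourable budget, the factor $1-1/e$.

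The sampler does not need to know the subset that it is meant to meet. Our analysis applies a similar bound to subsets that the learner cannot compute: the points that would pull a guess towards an optimal centre. As a result, a small sample generates a finite set of candidate centres that loses only a factor $1+\epsilon$. Relative to these candidates, all points fall into a few *types*. Our algorithm, MinHedge, maintains a vector with one component per type. It uses the offline algorithm to turn this vector into a random set of centres that is good for every point that might arrive.

The result concerns polynomial-time approximability. The degree of the polynomial depends on $\epsilon$, and we make no claim that the algorithm is practical.

### 1.1 Related Work

The closest work is [8]. Its $(1+\epsilon)$-approximate learner has additive term $\tilde O(\sqrt T)$ and running time $T(k^2\epsilon^{-2}d^{1/2}\log T)^{k(d+O(1))}$. Exact regret of order $\sqrt T$, up to logarithms, is attainable by inefficient algorithms [3, 8]. Efficient learners for clustering in a known finite metric are given in [6, 10]. Hebbar, Ge, Kumar and Panigrahi [13] obtain a constant factor for a $k$-median learning problem in general metrics. To our knowledge, no earlier polynomial-time learner matches the offline ratio in Euclidean space.

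Kakade, Kalai and Ligett [14] convert approximation algorithms into online learners for linear losses; see also [12]. Clustering is linear, with one coordinate for each possible point, so their reduction covers a known finite set of points. A net of $\mathbb R^d$, however, has exponential size, and moving each point to a nearby sampled point loses a constant factor.

Several of our tools are borrowed.

- The update of our vector is a multiplicative form of the infeasible projections of [12, 14]. Building a distribution from an approximation algorithm is the metarounding idea of Carr and Vempala [4].
- The sampling rule is a variant of Meyerson's [16]. It was used for $k$-means in [15], in a model where more than $k$ centres may be opened, and after the point is seen.
- Generating near-optimal centres from a few data points is classical [1].
- Counting types by perceptron updates follows Zhang [21], and turning a mistake bound into a small family of experts follows [2].
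- Storing a residual distance in an extra coordinate is as in [20].

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

Let $B\subset\mathbb R^d$ be the closed ball of diameter $1$ centred at the origin. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. A *$k$-set* is a non-empty set of at most $k$ points, and $\operatorname{dist}(x,S):=\min_{c\in S}\|x-c\|$. We take $z=1$ for $k$-median and $z=2$ for $k$-means. By convexity, for $a,b\ge0$ and $\gamma>0$,
$$(a+\gamma b)^z\le(1+\gamma)(a^z+\gamma b^z).\tag{1}$$
Ties are broken by a fixed rule, and real arithmetic has unit cost. The approximation ratio $\alpha\ge1$ is treated as a constant.

### 2.2 Problem Setup

The learner knows $k$, $\epsilon\in(0,1]$ and $T\ge8$. On trial $t=1,\dots,T$:

1. Nature chooses $x_t\in B$, knowing everything that happened on earlier trials, including the learner's coin tosses.
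2. The learner, without seeing $x_t$, chooses a $k$-set $X_t\subset\mathbb R^d$.
3. The learner sees $x_t$ and incurs loss $\operatorname{dist}(x_t,X_t)^z$.

Let $\mathrm{OPT}$ be the minimum of $\sum_t\operatorname{dist}(x_t,S)^z$ over $k$-sets $S$. By projection, it is attained inside $B$. Put $\delta:=1/T$ and $\gamma:=\epsilon/C$, for a sufficiently large constant $C\ge10$.

The offline algorithm is used through the following interface.

**Definition 2.1.** An *$\alpha$-oracle* receives a finite set $\mathcal C\subset B$ and a finitely supported distribution $\mu$ on points of $\mathbb R^{d+1}$ of norm at most $3/2$. It returns a $k$-set $S\subset\mathbb R^d$ of points of norm at most $3/2$ such that, for every $k$-set $S'\subseteq\mathcal C$,
$$\mathbb E_{y\sim\mu}\operatorname{dist}(y,S)^z\le\alpha\,\mathbb E_{y\sim\mu}\operatorname{dist}(y,S')^z+\delta .$$

**Lemma 2.2.** A polynomial-time $\alpha$-approximation for the offline Euclidean problem, with unrestricted centres, yields a polynomial-time $\alpha/(1-\gamma)$-oracle.

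*Proof.* See Appendix A. ∎

Given an $\alpha$-oracle, MinHedge achieves
$$\mathbb E\sum_{t=1}^T\operatorname{dist}(x_t,X_t)^z\le(1+\epsilon)\,\alpha\,\mathbb E[\mathrm{OPT}]+(k\ln T)^{O(\epsilon^{-6})}.\tag{2}$$

Section 3 describes the algorithm. Section 4 analyses the construction of $X_t$, and Section 5 proves (2). Section 6 treats particular oracles, and Appendix B proves the converse.

## 3 Algorithms

We use the parameters
$$s:=\lceil(2/\gamma)\ln(2/\gamma)\rceil,\qquad L:=\lfloor\gamma^{-4}\rfloor,\qquad U:=9\alpha,\qquad\eta:=\delta/(4U^2),$$
$$H:=(s+1)\lceil1+\log_2T\rceil,\qquad\lambda:=(s+2)\ln(T+2),$$
$$G:=3kH(H+\lambda),\qquad N:=\lceil1+2G\gamma^{-2}\ln(1+T)+\ln T\rceil .$$

**Candidates.** MinHedge keeps a set $A$ of *landmarks*, initially $\{0\}$. We write $A_t$ for this set at the start of trial $t$. The *blend* of a sequence $(a_0,\dots,a_j)$ is the point $p_j$, where
$$p_0:=a_0,\qquad p_l:=(1-\gamma)p_{l-1}+\gamma a_l .$$
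The set of *candidates* $\mathcal C=\mathcal C(A)\subset B$ consists of the blends of all sequences of at most $s+1$ landmarks, repetitions allowed.

**Types.** Let $\mathcal R$ consist of $0$ and all numbers $\delta(1+\gamma)^j\le1$ with integer $j\ge0$. Let $P\subset\mathbb R^d$ be a finite set containing $\mathcal C$, and let $b\in\mathcal C$. A *step* replaces a vector $v$ by the projection onto the unit ball of
$$v\pm\gamma^2\frac{c-b}{\|c-b\|},\qquad\text{for some }c\in P\setminus\{b\}.$$
A *$P$-sketch* is a triple $y=(b,\rho,v)$ with $b\in\mathcal C$, $\rho\in\mathcal R$, and $v$ reachable from $0$ in at most $L$ steps. We also regard $y$ as the point $(b+\rho v,\ \rho\sqrt{1-\|v\|^2})\in\mathbb R^{d+1}$. This point has norm at most $3/2$, and for $c\in\mathbb R^d$,
$$\|y-c\|^2=\|b-c\|^2+2\rho\langle v,b-c\rangle+\rho^2.\tag{3}$$
A *type* is a $\mathcal C$-sketch, and $m$ denotes the number of types. A *$P$-variant* of the type $i=(b,\rho,v)$ is a $P$-sketch $y=(b,\rho,v')$ such that
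$$\|y-c\|\le\|i-c\|+4\gamma\rho\qquad\text{for all }c\in\mathcal C.$$

Given $x\in B$, let $b$ be its nearest candidate and write $x=b+\|x-b\|u$ with $\|u\|=1$. Let $\rho$ be the largest element of $\mathcal R$ not exceeding $\|x-b\|$. With this $b$ and $\rho$, the sketch $(b,\rho,v)$ *fits $x$ on $P$* if
$$|\langle u-v,c-b\rangle|\le\gamma^2\|c-b\|\qquad\text{for all }c\in P.$$
To *fit* $x$ on $P$, we repeatedly take a step using a point $c$ that violates this condition, with the sign of $\langle u-v,c-b\rangle$. The *type of $x$* is obtained by fitting $x$ on $\mathcal C$, starting from $v=0$.

**Promises.** MinHedge keeps a vector $\boldsymbol\omega\in[\delta,U]^m$, with all components initially $\delta$. We call $\omega_i$ the *promise* to type $i$. Algorithm 1 has two properties, proved in Section 4:

- For every $x\in B$, the expected loss of $X_t$ on $x$ is not much more than the promise to the type of $x$.
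- When promises must be raised to make this possible, the raise lowers a potential associated with every $k$-set of candidates.

The oracle may return centres outside $\mathcal C$, and such centres can distinguish between points of the same type. Algorithm 1 therefore adds variants as it runs.

Let $J$ be the least positive integer such that
$$(L+1)(4+\eta^{-1}\ln E)\le\delta J,\qquad\text{where }E:=Jm(2|\mathcal C|+2kJ+1)^L.\tag{4}$$

---

**Algorithm 1: Constructing $X_t$**

1. Set $P\leftarrow\mathcal C$ and start with an empty list of experts.
2. For $j=1,\dots,J$:
   - (a) For every type $i$ and every $P$-variant $y$ of $i$, append a new expert $e=(i,y)$ with weight $w_e=1$. Earlier copies are kept.
   - (b) Call the oracle on $\mathcal C$ and the normalised weights of the points $y$. Let $S_j$ be its answer.
   - (c) For every expert $e=(i,y)$, set $g_e\leftarrow\operatorname{dist}(y,S_j)^z-(1+2\gamma)\omega_i$.
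   - (d) If $\sum_ew_eg_e>0$, perform a *raise*. Let $W_i$ be the total weight of the experts of type $i$, scaled so that $\max_iW_i=1$. Set $\omega_i\leftarrow\min\{U,(1+\gamma W_i)\omega_i\}$ for all $i$, and return to line 1.
   - (e) Set $w_e\leftarrow(1+\eta g_e)w_e$ for all $e$, and $P\leftarrow P\cup S_j$.
3. Output $X_t\leftarrow S_j$ for a uniformly random $j\in\{1,\dots,J\}$.

---

**Algorithm 2: Updating $\boldsymbol\omega$ and $A$**

1. Let $i_t$ be the type of $x_t$. Set $\omega_{i_t}\leftarrow\max\{\delta,\omega_{i_t}/(1+\gamma)\}$.
2. Set $r_t\leftarrow\operatorname{dist}(x_t,A_t)$, then $\theta_t\leftarrow1+(\gamma^2/G)\sum_{\tau\le t}r_\tau^z$, and then $\pi_t\leftarrow r_t^z/\theta_t$.
3. With probability $1-e^{-\pi_t}$, add $x_t$ to $A$, recompute the candidates and types, and set every promise to $\delta$.

---

If $|A|$ ever exceeds $N$, the learner gives up and plays $\{0\}$ thereafter. For the analysis, we let the sampling of landmarks continue. While $|A|\le N$ we have
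$$|\mathcal C|\le(N+1)^{s+1}\le(k\ln T)^{O(\epsilon^{-2})},\qquad m\le|\mathcal C||\mathcal R|(2|\mathcal C|+1)^L\le(k\ln T)^{O(\epsilon^{-6})}.\tag{5}$$

## 4 The Feasibility of the Promises

This section shows that Algorithm 1 halts and keeps its promises. We first bound the error of a sketch.

**Lemma 4.1.** Fix $x\in B$, with $b,\rho,u$ as in Section 3.

1. Fitting $x$ successively on any increasing sequence of sets, starting from $v=0$, takes at most $L$ steps in total.
2. If $y$ fits $x$ on $P$, then $\big|\|y-c\|-\|x-c\|\big|\le3\gamma\rho+\delta$ for all $c\in P$.
3. A $P$-sketch that fits $x$ on $P$ is a $P$-variant of the type of $x$.

*Proof.* Each step adds $\gamma^2g$ for a unit vector $g$ with $\langle u-v,g\rangle>\gamma^2$. This reduces $\|u-v\|^2$ by more than $\gamma^4$, and the projection does not increase it. Initially $\|u-v\|^2=1$, which proves part 1.

Let $\bar x:=b+\rho u$, so that $\|x-\bar x\|\le\gamma\rho+\delta$. For $c\in P$ put $D:=\|\bar x-c\|$. By (3),
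$$\big|\|y-c\|^2-D^2\big|\le2\gamma^2\rho\|c-b\|\le2\gamma^2\rho(\rho+D).$$
If $D\le\rho$, then $\big|\|y-c\|-D\big|$ is at most the square root of the right-hand side. If $D>\rho$, it is at most the right-hand side divided by $D$. In both cases
$$\big|\|y-c\|-D\big|\le2\gamma\rho .$$
Part 2 follows. For $c\in\mathcal C$ the same inequality holds with the type of $x$ in place of $y$, which gives part 3. ∎

**Definition 4.2.** For a $k$-set $S\subseteq\mathcal C$ and a type $i=(b,\rho,v)$, define
$$\phi_i:=\alpha(\operatorname{dist}(i,S)+4\gamma\rho)^z+\delta,\qquad\Phi_S(\boldsymbol\omega):=\sum_i(\omega_i-\phi_i\ln\omega_i).$$

Since $\operatorname{dist}(i,S)\le2$, we have $\phi_i\le U$. Hence $\Phi_S$ varies by at most $M:=mU(1+\ln(UT))$ over $[\delta,U]^m$.

**Lemma 4.3.** Every raise decreases $\Phi_S$ by at least $\gamma^2\delta/2$, for every $k$-set $S\subseteq\mathcal C$. In particular, Algorithm 1 halts after at most $2MT/\gamma^2$ raises.

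*Proof.* Every variant $y$ of a type $i$ satisfies $\alpha\operatorname{dist}(y,S)^z+\delta\le\phi_i$. The test in line 2(d) and the oracle's guarantee therefore give
$$(1+2\gamma)\langle\boldsymbol W,\boldsymbol\omega\rangle<\langle\boldsymbol W,\boldsymbol\phi\rangle .$$
Truncation at $U$ cannot increase $\Phi_S$, because $\phi_i\le U$. Using $\ln(1+\gamma W_i)\ge\gamma W_i/(1+\gamma)$, the change in $\Phi_S$ is at most
$$\gamma\langle\boldsymbol W,\boldsymbol\omega\rangle-\frac{\gamma}{1+\gamma}\langle\boldsymbol W,\boldsymbol\phi\rangle\le-\frac{\gamma^2}{1+\gamma}\langle\boldsymbol W,\boldsymbol\omega\rangle\le-\frac{\gamma^2\delta}{2}.\qquad∎$$

Let $\boldsymbol\omega^t$ be the vector of promises when Algorithm 1 halts on trial $t$.

**Theorem 4.4.** For every $x\in B$, with type $i$, the final sets $S_1,\dots,S_J$ satisfy
$$\frac1J\sum_{j=1}^J\operatorname{dist}(x,S_j)^z\le(1+O(\gamma))\,\omega^t_i+O(\gamma)\operatorname{dist}(x,\mathcal C)^z+O(\delta).$$

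*Proof.* See Appendix A. ∎

## 5 Bounding the Cumulative Loss

We first show that the candidates contain nearly optimal centres, and then that the promises compete with the candidates.

### 5.1 The Intersection Bound

We need a sequential bound that resembles the intersection bound of [18]. A random set $Z$ of trials is *predictable* if, for each $t$, whether $t\in Z$ is determined before the coin of Algorithm 2 is tossed on trial $t$. Let $\pi(Z):=\sum_{t\in Z}\pi_t$, and let $n(Z)$ be the number of trials in $Z$ on which a landmark is added.

**Lemma 5.1.** For predictable $Z$ and $a>0$, each of the events
$$\pi(Z)\ge3(n(Z)+a)\qquad\text{and}\qquad n(Z)\ge2\pi(Z)+a$$
has probability at most $e^{-a}$.

*Proof.* Let $\xi_t$ indicate that a landmark is added on trial $t$. Since $\pi_t\in[0,1]$, conditionally on everything before the toss we have
$$\mathbb Ee^{-\xi_t}=1-(1-e^{-1})(1-e^{-\pi_t})\le1-(1-e^{-1})^2\pi_t\le e^{-\pi_t/3}$$
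and $\mathbb Ee^{\xi_t}\le1+(e-1)\pi_t\le e^{2\pi_t}$. By iterated conditioning, both $e^{\pi(Z)/3-n(Z)}$ and $e^{n(Z)-2\pi(Z)}$ have expectation at most $1$. Apply Markov's inequality. ∎

### 5.2 Approximating the Optimal Centres

The following procedure is used only in the analysis.

**Definition 5.2.** The *tracker* of a target $c\in B$ holds a *root* $o$ and a *proxy* $p$, both initially $0$. Write $R:=\|o-c\|$. A point $a$ is *active* if either

- (i) $R>\delta$ and $\|a-c\|<R/2$, or
- (ii) $\|a-p\|>(1+\gamma)\|a-c\|+\delta$.

When shown a finite set, the tracker repeats the following until no point of the set is active. If some point $a$ satisfies (i), it *resets* $o\leftarrow a$ and $p\leftarrow a$. Otherwise it takes a point $a$ satisfying (ii) and *moves* $p\leftarrow(1-\gamma)p+\gamma a$.

**Lemma 5.3.** Suppose a tracker is shown an increasing sequence of finite subsets of $B$ containing $0$. Then it performs fewer than $H$ resets and moves in total. Its proxy is always a blend of at most $s+1$ points of the current set.

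*Proof.* Just before the $j$-th reset we have $\delta<R\le2^{-j}$, so there are fewer than $\log_2T$ resets. It remains to show that each root is followed by at most $s$ moves.

At a move, (ii) and $(1-\gamma)(1+\gamma)^2\ge1$ give
$$\begin{aligned}\|(1-\gamma)p+\gamma a-c\|^2&=(1-\gamma)\|p-c\|^2+\gamma\|a-c\|^2-\gamma(1-\gamma)\|a-p\|^2\\&\le(1-\gamma)\|p-c\|^2.\end{aligned}$$
After $j$ moves from a root we therefore have $\|p-c\|\le e^{-\gamma j/2}R$.

By (ii) and the triangle inequality, a further move requires $\|p-c\|>\gamma\|a-c\|+\delta$. In particular $R>\delta$. Since (i) fails, $\|a-c\|\ge R/2$, and so $\|p-c\|>\gamma R/2$. This forces $j<s$. ∎

Thus few active points can become landmarks, and by Lemma 5.1 the active points have small total weight. This leads to the next theorem.

**Theorem 5.4.** With probability at least $1-2/T$, the learner never gives up and the following holds. The trials can be split into at most $N+kH$ intervals, and there are $k$-sets $S^*_t\subseteq\mathcal C(A_t)$, such that $A_t$ and $S^*_t$ are constant on each interval and
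$$\sum_{t=1}^T\operatorname{dist}(x_t,S^*_t)^z\le(1+O(\gamma))\,\mathrm{OPT}+O(G/\gamma).$$

*Proof.* See Appendix A. ∎

### 5.3 Multiplicative Descent

**Lemma 5.5.** Let $I$ be an interval of trials on which $A_t$ is constant and the learner has not given up. For every $k$-set $S\subseteq\mathcal C$,
$$\sum_{t\in I}\omega^t_{i_t}\le(1+O(\gamma))\,\alpha\sum_{t\in I}\operatorname{dist}(x_t,S)^z+O(\delta|I|)+2M/\gamma .$$

*Proof.* Line 1 of Algorithm 2 lowers $\omega_{i_t}$ by at least $\gamma(\omega^t_{i_t}-2\delta)/(1+\gamma)$, and lowers its logarithm by at most $\gamma$. It therefore increases $\Phi_S$ by at most
$$\gamma\phi_{i_t}-\frac{\gamma}{1+\gamma}(\omega^t_{i_t}-2\delta).$$
Raises only decrease $\Phi_S$, and the total change over $I$ is at least $-M$. Summing,
$$\sum_{t\in I}\omega^t_{i_t}\le(1+\gamma)\sum_{t\in I}\phi_{i_t}+2\delta|I|+2M/\gamma .$$
The radius $\rho$ of $i_t$ is at most $\operatorname{dist}(x_t,\mathcal C)\le\operatorname{dist}(x_t,S)$. So Lemma 4.1 gives
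$$\phi_{i_t}\le\alpha\big((1+7\gamma)\operatorname{dist}(x_t,S)+\delta\big)^z+\delta,$$
and the claim follows. ∎

We can now prove the main result.

**Theorem 5.6.** With an $\alpha$-oracle, MinHedge satisfies (2). It performs $d\,(kT)^{O(\epsilon^{-6})}$ operations and $(kT)^{O(\epsilon^{-6})}$ oracle calls, each on $(kT)^{O(\epsilon^{-6})}$ points. Consequently, for fixed $\epsilon$, every polynomial-time offline $\alpha$-approximation yields a polynomial-time learner satisfying (2).

*Proof.* Let $\ell_t\le4$ be the expected loss on trial $t$, given the earlier trials and $x_t$. Unless the learner has given up, $\ell_t$ is the average in Theorem 4.4 with $x=x_t$.

On the event of Theorem 5.4, apply Theorem 4.4 and Lemma 5.5 to each interval with $S=S_t^*$. Since $\operatorname{dist}(x_t,\mathcal C(A_t))\le\operatorname{dist}(x_t,S_t^*)$, this gives
$$\begin{aligned}\sum_t\ell_t&\le(1+O(\gamma))\,\alpha\sum_t\operatorname{dist}(x_t,S^*_t)^z+O\big((N+kH)M/\gamma\big)\\&\le(1+O(\gamma))\,\alpha\,\mathrm{OPT}+O\big((G+(N+kH)M)/\gamma\big).\end{aligned}$$
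Here $M$ is evaluated at the upper bound on $m$ in (5). The complementary event contributes at most $8$ to the expectation. Taking the constant $C$ large enough proves (2).

The complexity bounds follow from (4), (5) and Lemma 4.3. The last statement follows from Lemma 2.2. ∎

Randomised offline algorithms may also be used. If the ratio $\alpha$ holds in expectation, then by Markov's inequality one run attains $(1+\gamma)\alpha$ with probability at least $\gamma/2$. By keeping the cheapest of polynomially many runs, we make all oracle calls succeed with probability at least $1-1/T$. The learner gives up if the bound on raises in Lemma 4.3 is exceeded. This adds $O(1)$ to the expected loss.

## 6 Special Cases

Each case below has the additive term of (2). Weights and distances are rounded as in the proof of Lemma 2.2 when the offline algorithm requires it.

### 6.1 $k$-Means

Offline Euclidean $k$-means has polynomial-time approximations with ratio $5.912$ [7] and, for every fixed $\epsilon>0$, with ratio $4+\epsilon$ [5]. MinHedge therefore attains the ratio $4+\epsilon$ online, in polynomial time and in every dimension. Any better offline ratio transfers in the same way.

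### 6.2 $k$-Median

The preprint [17] gives, for every fixed $\epsilon>0$, a deterministic polynomial-time $(1+2/e+\epsilon)$-approximation for $k$-median in finite rational metrics with specified candidate facilities. We use $\mathcal C$ as the facilities and round distances up to positive multiples of a small rational number, which preserves the triangle inequality. With this oracle, MinHedge attains the ratio $1+2/e+\epsilon$.

### 6.3 Few Centres or Few Dimensions

Enumerating the $k$-sets in $\mathcal C$ is a $1$-oracle. By (5), it gives the ratio $1+\epsilon$ in time
$$d\,(kT)^{O(\epsilon^{-6})}(k\ln T)^{O(k/\epsilon^2)}.$$
Compared with [8], the dimension has left the exponent and the additive term is polylogarithmic in $T$, although the running time is a higher power of $T$.

In fixed dimension, local search is a polynomial-time approximation scheme for both objectives with specified candidates [11]. Applying it in $\mathbb R^{d+1}$ gives the online ratio $1+\epsilon$ in time polynomial in $k$ and $T$.

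### 6.4 Extra Centres

Suppose the learner may use $k':=\lceil k\ln(8T)\rceil$ centres, while $\mathrm{OPT}$ still uses $k$. The analysis is unchanged, except that $k'$ replaces $k$ in (4). The concave surrogate of MaxHedge then supplies a $1$-oracle, with logarithmic oversampling as in [19].

Draw $S$ as $k'$ independent samples from a distribution $q$ on $\mathcal C$. Splitting the loss into its level sets, the expected cost of $S$ is at most
$$h(q):=\mathbb E_{y\sim\mu}\int_0^4\exp\!\big(-k'\,q(\{c:\|y-c\|^z\le r\})\big)\,dr .$$
The function $h$ is convex, with partial derivatives bounded by $4k'$. If $q$ is uniform on a $k$-set $S'$, then
$$h(q)\le\mathbb E_{y\sim\mu}\operatorname{dist}(y,S')^z+4e^{-k'/k},$$
and the last term is at most $\delta/2$. We minimise $h$ to within $\delta/2$ by gradient descent and fix the draws by conditional expectations. This gives the ratio $1+\epsilon$ in polynomial time for all $k$ and $d$.

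## 7 Conclusions and Open Questions

For Euclidean $k$-means and $k$-median, having to choose the centres before seeing the point does not change the polynomial-time approximation threshold. Two questions remain:

- Can the offline ratio be approached with an additive term whose degree in $k$ does not depend on $\epsilon$?
- Does the equivalence hold in general metrics when the points are not known in advance? Lemmas 4.1 and 5.3 both use the inner product.

## Appendix A: Deferred Proofs

### Proof of Lemma 2.2

Let $n:=\lceil k/\gamma\rceil$ and let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the standard basis of $\mathbb R^n$. Split the mass of each point $y=(y',h)$ of $\mu$ equally among the copies $y^{(l)}:=(y',h\boldsymbol e_l)\in\mathbb R^{d+n}$. Call the resulting distribution $\nu$. Centres in $\mathbb R^d$ have the same cost under $\mu$ and $\nu$.

By rounding weights and coordinates, replace $\nu$ with the uniform distribution on a polynomial-size multiset of rational points in the ball of radius $3/2$. We can do this so that the cost of every set of centres in that ball changes by at most $\delta/(4\alpha)$. Run the offline algorithm and project its centres onto the ball. The resulting set $\tilde S$ satisfies, for every $k$-set $S'\subseteq\mathcal C$,
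$$\mathbb E_\nu\operatorname{dist}(\cdot,\tilde S)^z\le\alpha\,\mathbb E_\mu\operatorname{dist}(\cdot,S')^z+\delta/2 .$$

Return $S:=\{c:(c,a)\in\tilde S\}\subset\mathbb R^d$. Let $\beta_l$ be the maximum of $a_l^2/\|a\|^2$ over $(c,a)\in\tilde S$, with $0/0:=0$. Then $\sum_l\beta_l\le k$. Considering the distance from $h\boldsymbol e_l$ to the span of $a$ gives $\|h\boldsymbol e_l-a\|^2\ge(1-\beta_l)h^2$. Hence
$$\operatorname{dist}(y^{(l)},\tilde S)^z\ge(1-\beta_l)\operatorname{dist}(y,S)^z .$$
Averaging over $l$ and $y$ gives $\mathbb E_\nu\operatorname{dist}(\cdot,\tilde S)^z\ge(1-\gamma)\,\mathbb E_\mu\operatorname{dist}(\cdot,S)^z$, and the lemma follows. ∎

### Proof of Theorem 4.4

Consider the final pass of Algorithm 1, which contains no raise. It creates at most $E$ experts. Line 2(e) never increases their total weight, so no weight exceeds $E$.

We have $|g_e|\le2U$, and hence $|\eta g_e|\le1/2$ and
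$$\ln(1+\eta g_e)\ge\eta g_e-\eta^2g_e^2\ge\eta(g_e-\delta).$$
Therefore, for an expert $(i,y)$ and any interval $K$ of rounds that begins with its creation,
$$\sum_{j\in K}\operatorname{dist}(y,S_j)^z\le|K|\big((1+2\gamma)\omega^t_i+\delta\big)+\eta^{-1}\ln E.\tag{6}$$

Now fix $x$, with type $i$ and radius $\rho$. For $j\le J+1$, let $P_j:=\mathcal C\cup S_1\cup\dots\cup S_{j-1}$. Fit $x$ successively on $P_1,P_2,\dots$, and let $y_j$ be the sketch obtained after $P_j$. By Lemma 4.1, $y_j$ is a $P_j$-variant of $i$. So an expert $(i,y_j)$ is created in round $j$.

Call round $j$ *exceptional* if $y_{j+1}\ne y_j$. There are at most $L$ such rounds, and on each of them $\operatorname{dist}(x,S_j)^z\le4$.

On any other round, $y_j$ fits $x$ on $P_{j+1}\supseteq S_j$. Lemma 4.1 and (1) then give
$$\operatorname{dist}(x,S_j)^z\le(1+\gamma)\big(\operatorname{dist}(y_j,S_j)^z+9\gamma\rho^z\big)+O(\delta).$$
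These rounds form at most $L+1$ intervals, on each of which $y_j$ is constant. Applying (6) to each interval,
$$\sum_{j=1}^J\operatorname{dist}(x,S_j)^z\le4L+(1+\gamma)\Big[J(1+2\gamma)\omega^t_i+9\gamma\rho^zJ+(L+1)\eta^{-1}\ln E\Big]+O(\delta J).$$
Divide by $J$, and use (4) and $\rho\le\operatorname{dist}(x,\mathcal C)$. ∎

### Proof of Theorem 5.4

The optimal centres depend on the future, so the trials on which their trackers see an active point need not be predictable. We first replace these centres by points that can be described using the past.

**The good event.** Put $x_0:=0$. A *name* $\sigma$ is a non-empty sequence of at most $s+1$ indices from $\{0,\dots,T\}$. Let $q_\sigma\in B$ be the blend of the corresponding points. There are at most $(T+2)^{s+1}$ names.

For each name, start a tracker with target $q_\sigma$ on the first trial $t$ such that all indices of $\sigma$ are at most $t$. Show it $A_t,A_{t+1},\dots,A_{T+1}$. Let $Z_\sigma$ be the set of trials $t$, from that one on, such that $x_t$ is active after the tracker has processed $A_t$. This set is predictable.

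Whenever a trial of $Z_\sigma$ adds a landmark, the tracker must perform a reset or a move. So $n(Z_\sigma)<H$ by Lemma 5.3. By Lemma 5.1 and a union bound, with probability at least $1-1/T$,
$$\pi(Z_\sigma)\le3(H+\lambda)\qquad\text{for every name }\sigma.\tag{7}$$

Moreover, with $\theta_0:=1$,
$$\sum_t\pi_t=\frac{G}{\gamma^2}\sum_t\frac{\theta_t-\theta_{t-1}}{\theta_t}\le\frac G{\gamma^2}\ln\theta_T\le\frac G{\gamma^2}\ln(1+T).$$
By Lemma 5.1, $|A_{T+1}|\le N$ with probability at least $1-1/T$. Assume from now on that both events hold. The rest of the proof is deterministic.

**The sets $S_t^*$.** Let $c_1,\dots,c_k\in B$ be optimal centres. For each $l$, run a further tracker with target $c_l$, showing it $\{x_0,\dots,x_t\}$ on trial $t$. By Lemma 5.3, its proxy then has a name $\sigma(l,t)$ with indices at most $t$, and this name changes fewer than $H$ times. Since $x_t$ is not active for this tracker,
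$$\|x_t-q_{\sigma(l,t)}\|\le(1+\gamma)\|x_t-c_l\|+\delta.\tag{8}$$

Let $p_{l,t}\in\mathcal C(A_t)$ be the proxy held by the tracker of the name $\sigma(l,t)$ after it has processed $A_t$. Define $S^*_t:=\{p_{1,t},\dots,p_{k,t}\}$. This set changes only when $A_t$ or one of the names changes, which gives at most $N+kH$ intervals.

**The cost of one trial.** Let $c_l$ be the optimal centre nearest to $x_t$. Write
$$D_t:=\|x_t-c_l\|,\qquad q:=q_{\sigma(l,t)},\qquad p:=p_{l,t}.$$
Call $t$ *bad* if $t\in Z_{\sigma(l,t)}$.

Suppose $t$ is not bad, so that $x_t$ satisfies neither (i) nor (ii) for the tracker of $q$. The failure of (ii), together with (8), gives
$$\|x_t-p\|\le(1+\gamma)^2D_t+3\delta.\tag{9}$$
The root of this tracker is a landmark, so the failure of (i) gives
$$r_t\le\|x_t-q\|+R\le3\|x_t-q\|+\delta\le4D_t+4\delta.\tag{10}$$

Suppose $t$ is bad. The landmark $a$ nearest to $x_t$ is not active, so
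$$\|x_t-p\|\le r_t+(1+\gamma)\|a-q\|+\delta\le(1+\gamma)^2D_t+3r_t+3\delta.\tag{11}$$

**Summing over trials.** Let $Q$ be the sum of $r_t^z$ over the bad trials. At most $kH$ names occur as some $\sigma(l,t)$. By (7), the sum of $\pi_t$ over the bad trials is therefore at most $G$. Since $r_t^z\le\theta_T\pi_t$, inequality (10) gives
$$Q\le G\theta_T=G+\gamma^2\sum_tr_t^z\le G+\gamma^2(Q+32\,\mathrm{OPT}+32).$$
Hence $Q\le2G+64\gamma^2(\mathrm{OPT}+1)$.

Finally, apply (1) to (11) with $b=3r_t/\gamma$, and use (9) on the remaining trials:
$$\sum_t\operatorname{dist}(x_t,S_t^*)^z\le(1+\gamma)^5\,\mathrm{OPT}+\frac{10}{\gamma}Q+O(1)\le(1+O(\gamma))\,\mathrm{OPT}+O(G/\gamma).\qquad∎$$

## Appendix B: On the Optimality of the Ratio

Call $\beta$ an *online ratio* if some learner running in time $\operatorname{poly}(k,d,T)$ has expected loss at most $\beta\,\mathrm{OPT}+\operatorname{poly}(k,d)\,T^{1-c}$ on every fixed sequence, for some constant $c>0$. Call $\beta$ an *offline ratio* if some randomised polynomial-time algorithm for the offline problem has expected cost at most $\beta$ times the optimum.

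**Theorem B.1.** For both $k$-means and $k$-median, the infimum of the online ratios equals the infimum of the offline ratios.

*Proof.* Theorem 5.6 and the remark after it give one inequality. The other is a standard online-to-batch argument, as in the hardness result of [8], preceded by a reduction of the spread of the input.

Given $n>k$ points, farthest-first traversal finds $k$ centres that cover them within some radius $\Delta$. If $\Delta=0$ we are done. Otherwise it also exhibits $k+1$ points at pairwise distance at least $\Delta$. The optimal cost therefore lies in $[(\Delta/2)^z,\,n\Delta^z]$.

Join two points if their distance is at most $2n\Delta$. Translate the connected components so that they remain more than $2n\Delta$ apart and all lie in a ball of radius $O(n^3\Delta)$. In either instance, a solution of cost at most $n\Delta^z$ never serves two components from one centre. It can therefore be transferred to the other instance at no greater cost, and so the two optima are equal. After scaling the new instance into $B$, its optimal cost $V$ is at least $n^{-O(1)}$.

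Run a learner of online ratio $\beta$ on $T$ independent uniform draws from the new instance. Then $\mathbb E[\mathrm{OPT}]\le TV/n$, and $X_t$ is independent of $x_t$. The cheapest of $X_1,\dots,X_T$ thus has expected cost at most
$$\beta V+n\operatorname{poly}(k,d)\,T^{-c},$$
which is at most $(\beta+\epsilon)V$ for polynomially large $T$. Take the better of this solution and the farthest-first solution, and transfer it back to the original instance. Hence $\beta+\epsilon$ is an offline ratio for every $\epsilon>0$. ∎
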